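# How Much Do Action Marginals Reveal? Minimax Regret in Separable and Identifiable Stackelberg Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Stackelberg mean-field game under marginal observation (MO), the leader sees how often each follower action is taken, but not in which follower state. Suppose there are $X\ge2$ follower states, $d_F\ge X$ follower parameters, $A$ leader actions, and a sufficiently large number $B$ of follower actions. We prove that the minimax regret over $T$ episodes is $\Omega(T^{(r+1)/(r+2)})$, where $r=\min\{A-1,\lfloor(1-1/X)d_F\rfloor\}$. The previous lower bound had $r\le X-1$. Our bound is tight up to logarithms on two subclasses: separable games, whose incentives are known up to one scale factor, and identifiable games, in which the response to one commitment stably determines all responses. An example shows that it is not always tight on the unrestricted class. For identifiable games with $X\mid d_F$ and $(1-1/X)d_F\ge3$, one anonymous follower action per step gives the same rate as the exact marginal. Finally, we prove that the linear blindness capacity is at most $X-\lceil X/B\rceil$, with equality for every $X$ when $B$ is a power of two.

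## 1 Introduction

A principal facing a large population often has totals but no cross-tabulation. A utility may count the households that reduce their load without knowing which kinds of household did so. A platform may count accepted contracts without knowing which kinds of worker accepted. Such totals constrain the followers' preferences, but changes in different groups can offset one another.

Anonymous (2026), henceforth LPM, formalizes this setting in linear Stackelberg mean-field games. Say that a regret rate has *dimension* $k$ if it equals $T^{(k+1)/(k+2)}$ up to logarithms. Under state observation (SO), LPM proves that the minimax dimension is $\min\{d_F,A-1,X(B-1)\}$. Under MO, with $d_F\ge X$ and enough actions, its upper bound has dimension $d_F-1$, while its lower bound has dimension at most $X-1$. We ask: *How many of the $d_F$ dimensions does the action marginal remove?*

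For $d_F\ge X\ge2$ and large $B$, we answer this question on separable and on identifiable games:

$$\mathfrak R^*_{\rm MO}(T)=\widetilde\Theta\Big(T^{\frac{r+1}{r+2}}\Big),\qquad r=\min\Big\{A-1,\ d_F-\Big\lceil\frac{d_F}{X}\Big\rceil\Big\}.$$

On these classes the marginal removes one parameter dimension in every $X$. The lower bound also applies to the whole class of LPM, so it limits every improvement of that paper's upper bound. Our upper bound comes from a covering estimate for softmax mixtures. The estimate tolerates errors in the marginal, which lets us treat sampled actions in identifiable games.

We then turn to the blindness capacity $C_{\rm lin}(X,B)$, which decides in LPM's parameter-limited regime whether MO improves on SO. LPM bounds it by $X-1$ and evaluates it when $X\mid B$. We lower the bound to $X-\lceil X/B\rceil$ and attain it whenever $B$ is a power of two or $B\mid X$.

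## 2 Related Work

LPM is the closest work. We use its model, probing scheme, support reduction, cyclic cancellation, and reduction from regret to testing. We also use its confidence sets, which follow Jin et al. (2021). Chen et al. (2023) learn quantal responses from observed follower actions. Bollini et al. (2026) prove a hardness result for action feedback from best-responding followers with hidden types.

Identification of logit mixtures is studied by Chierichetti et al. (2018) and Tang (2020), and identification of types from aggregate shares by Kops et al. (2026). We instead bound the size of the set left unidentified. Our use of second-order information resembles strong identifiability for finite mixtures (Chen, 1995). Sorting points by the singular values of a derivative is standard in quantitative Sard theory (Yomdin and Comte, 2004). Proposition 6 uses the point–line configurations of Pohoata (2026).

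## 3 Problem Formulation

### 3.1 Games and observation regimes

We recall the class $\mathfrak C$ of LPM. The leader has $S$ states and $A$ actions. An episode has $H$ steps and starts from a fixed augmented state. An augmented state $z=(s,\mu)$ consists of a leader state and a distribution over follower states. Before each episode, the leader announces a commitment $p\in\Delta([A])$ for every pair $(h,z)$.

Follower rewards are $\langle\varphi(s,a,x,b),\theta_h^*\rangle$, with known features in the unit ball of $\mathbb R^{d_F}$. A parameter is *admissible* if its norm is at most $B_\Theta$ and all its rewards lie in $[0,1]$. Each unknown $\theta_h^*$ is admissible. A follower in state $x$ plays $\nu(\cdot\mid x)$, the softmax of $\eta$ times its expected rewards under $p$. Under parameter $\theta$, this gives the joint distribution $\mathcal P_\theta(z,p)=\mu\otimes\nu$.

The leader then draws $a\sim p$. Its reward and the law of the next augmented state are unknown linear functions of a known feature $\phi(s,a,\mathcal P)$. The class requires the following.

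- The feature lies in the unit ball of $\mathbb R^{d_L}$ and is $L_\phi$-Lipschitz in $\mathcal P$ for the $\ell_1$ norm.
- Rewards lie in $[0,1]$ and have coefficient norm at most one.
- The next population is a deterministic function of the current variables.
- The Bellman backup of any continuation with values in $[0,H]$ has coefficient norm at most $R_UH$.

Under SO, the leader observes the augmented states and its own actions and rewards. Under MO, it also observes the action marginal of $\mathcal P$. We add *anonymous observation* (AO), which supplements SO with one independent draw from that marginal at each step. An MO learner can simulate AO.

Regret is the cumulative value gap to the best policy, and $\mathfrak R^*_{\mathsf O}(T;\mathfrak C')$ is its minimax expectation over $\mathfrak C'\subseteq\mathfrak C$ in regime $\mathsf O$. Throughout, $S,H,A,d_L,d_F,X,B\ge2$, $\eta,B_\Theta,L_\phi>0$, and $R_U>1$ are fixed. Constants may depend on them.

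### 3.2 Logit tables and two follower classes

Fix $z$ and discard follower states of mass zero. A table $u=(u_{xb})$ is *centered* if every row sums to zero. Write

$$\nu_{xb}(u)=\operatorname{softmax}_b(u_{x\cdot}),\qquad \alpha_b(u)=\sum_x\mu_x\nu_{xb}(u),\qquad \|u\|_\mu^2=\sum_{x,b}\mu_xu_{xb}^2 .$$

Let $U_p\theta$ be the centered logit table induced by $p$ and $\theta$. It is linear in each argument.

**Definition 1 (Separable games).** The class $\mathfrak C_{\rm sep}$ contains the games in which only the first coordinate of $\varphi(s,a,x,b)$ depends on $a$.

**Definition 2 (Identifiable games).** Fix $\Lambda\ge1$. The class $\mathfrak C_{\rm id}$ contains the games in which every reachable $z$ has a commitment $p_z$ such that

$$\|U_p\theta\|_\mu\le\Lambda\|U_{p_z}\theta\|_\mu\qquad\text{for all }p\text{ and all }\theta\in\mathbb R^{d_F}.$$

Separability describes a known payment, weighted by an unknown sensitivity, minus unknown private costs.

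Identifiability concerns the *hidden* conditional responses and does not require the marginal to identify anything. When $d_F\le X(B-1)$ and all follower states are occupied, almost every feature map satisfies it for some $\Lambda$. LPM's hard SO instances satisfy it with $\Lambda$ depending only on the dimensions. The learner can compute $p_z$ from the known features.

Finally, put

$$D=d_F-\lceil d_F/X\rceil=\lfloor(1-1/X)d_F\rfloor,\qquad \kappa=X-\lceil X/B\rceil .$$

Call $B$ *large* if it is a multiple of $X$ with $B\ge Xd_F$, or if it exceeds a threshold $B_0(X,d_F,\eta,B_\Theta)$ fixed in Appendix C.2.

## 4 Optimistic Learning from Action Marginals

### 4.1 Compatible responses and optimistic planning

The main geometric step bounds the set of responses whose marginals nearly agree.

**Lemma 1 (Covering an approximate fiber).** *Let $\mathcal U$ be an affine space of centered tables of dimension at most $d$. For $\alpha^*\in\mathbb R^B$ and $0<\epsilon\le1/2$, the set*

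$$F=\{u\in\mathcal U:\ \max_{x,b}|u_{xb}|\le\eta,\ \|\alpha(u)-\alpha^*\|_2\le\epsilon^2\}$$

*splits into at most $C\epsilon^{-(d-\lfloor d/X\rfloor)}\log(1/\epsilon)$ pieces of $\|\cdot\|_\mu$-diameter at most $C\epsilon$. The constant $C$ depends only on $d,X,B,\eta$.*

**Probing.** The learner spends its first visits to each pair $(h,z)$ on probes. Under MO, it plays LPM's finite grid of commitments and keeps the admissible parameters that reproduce the observed marginals. Under AO, it plays $p_z$ on $\lceil C\epsilon^{-4}\log T\rceil$ visits. It keeps the admissible parameters whose marginal at $p_z$ is within $\epsilon^2$ of the empirical frequencies.

**Planning.** Before each episode, the learner takes the most optimistic candidate in LPM's Bellman confidence set that satisfies all finished probe constraints. At pairs whose probes are finished, it plays a greedy commitment of minimum support. Under MO this is essentially LPM's learner, and the improvement lies in the analysis.

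### 4.2 Theoretical guarantees

**Theorem 2 (Upper bounds).** *The learner has expected regret $\widetilde O(T^{(k+1)/(k+2)})$ in each of the following cases.*

1. *Under MO, on $\mathfrak C_{\rm sep}\cup\mathfrak C_{\rm id}$, with $k=\max\{D,\kappa\}$.*
2. *Under AO, on $\mathfrak C_{\rm id}$, with $k=\max\{d_F-\lfloor d_F/X\rfloor,\,3\}$ and $\epsilon=T^{-1/(k+2)}$.*

**Why one dimension in $X$?** Suppose the derivative of $\alpha$ has rank $c$ at a point of the fiber. The gradients of the $B$ action shares sum to zero, so some convex combination of $c+1$ of them vanishes. A relative-entropy identity shows that the conditional probabilities of these $c+1$ actions determine the entire response. Each action has $X-1$ free conditional probabilities once its share is known. This part of the fiber therefore has dimension at most

$$\min\{d-c,\ (X-1)(c+1)\}\le d-\lfloor d/X\rfloor .$$

Appendix A makes the argument quantitative.

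**Why the ceiling in $D$?** If the exact marginal changes with the commitment, it confines $\theta$ to finitely many hyperplanes, and Lemma 1 applies with $d=d_F-1$. If it does not change, the leader can move the response in at most $\kappa$ directions. Appendix B treats both cases.

## 5 Matching Lower Bounds and Minimax Optimality

### 5.1 A matching lower bound

**Theorem 3 (Lower bound).** *Let $B$ be large and $r=\min\{A-1,D\}$. For every $\Lambda\ge1$,*

$$\mathfrak R^*_{\rm MO}(T;\mathfrak C_{\rm sep}\cap\mathfrak C_{\rm id})=\Omega\big(T^{\frac{r+1}{r+2}}\big).$$

**Why the blindness capacity is no obstacle.** LPM hides its alternatives in a linear space, whose dimension cannot exceed $X-1$. Our alternatives lie on a curved set. Each block of $X$ actions hides $X-1$ parameters by cyclic cancellation. One more parameter, a nonlinear function of the others, keeps the block's share fixed. The marginal still varies with the commitment, but it does so identically in all alternatives. Appendix C gives the construction.

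### 5.2 Minimax characterization and its scope

**Corollary 4 (Minimax regret).** *Let $d_F\ge X$, let $B$ be large, and let $\mathfrak C'$ be $\mathfrak C_{\rm sep}$ or $\mathfrak C_{\rm id}$. Then*

$$\boxed{\mathfrak R^*_{\rm MO}(T;\mathfrak C')=\widetilde\Theta\big(T^{\frac{r+1}{r+2}}\big),\qquad r=\min\{A-1,\ d_F-\lceil d_F/X\rceil\}.}$$

*If also $X\mid d_F$ and $D\ge3$, then $\mathfrak R^*_{\rm AO}(T;\mathfrak C_{\rm id})$ has the same order.*

*Proof.* Here $D\ge X-1\ge\kappa$. Combine Theorems 2 and 3, using LPM's SO algorithm when $A-1<D$. □

Theorem 3 also settles two ranges for the unrestricted class. The matching upper bounds are Theorems 5 and 2 of LPM, respectively.

**Corollary 5 (Unrestricted games).** *Let $B$ be large.*

1. *If $C_{\rm lin}(X,B)<d_F\le\min\{X,A-1\}$, then $\mathfrak R^*_{\rm MO}(T;\mathfrak C)=\widetilde\Theta(T^{d_F/(d_F+1)})$.*
2. *If $A-1\le D$, then $\mathfrak R^*_{\rm MO}(T;\mathfrak C)=\widetilde\Theta(T^{A/(A+1)})$, which is also the SO rate.*

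Corollary 4 cannot be extended to all of $\mathfrak C$.

**Proposition 6 (A restriction is necessary).** *Let $X=2$, $d_F=3$, $A\ge3$, and let $B\ge6$ be even. Then $\mathfrak R^*_{\rm MO}(T;\mathfrak C)\ge T^{5/7-o(1)}$, whereas the rate on each subclass is $\widetilde\Theta(T^{2/3})$.*

## 6 How Large Is the Blindness Capacity?

The capacity $C_{\rm lin}(X,B)$ is the largest dimension of a linear space of centered tables on which $\alpha$ is constant. The maximum is over all positive weights on at most $X$ rows.

**Theorem 7 (Capacity).** *Every affine space of centered tables on which $\alpha$ is constant has dimension at most $\kappa$. In particular,*

$$C_{\rm lin}(X,B)\le X-\lceil X/B\rceil .$$

*Equality holds if $B$ is a power of two or $B\mid X$. It fails if $B$ is prime and $2\le X<B$.*

Appendix D gives the proof. When $d_F\le\min\{A-1,X(B-1)\}$, Theorem 5 of LPM says that MO improves the SO exponent on $\mathfrak C$ exactly when $C_{\rm lin}(X,B)<d_F$. This yields an explicit test.

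**Corollary 8.** *Suppose $d_F\le\min\{A-1,X(B-1)\}$. On $\mathfrak C$, MO strictly improves the SO exponent whenever $d_F>(1-1/B)X$. If $B$ is a power of two or $B\mid X$, this condition is also necessary.*

## 7 Conclusion

For separable and identifiable games with $d_F\ge X$ and large $B$, the action marginal removes exactly $\lceil d_F/X\rceil$ parameter dimensions. The lower bound carries over to unrestricted games, where the rate can be strictly worse. We have not determined that rate in general, nor the rate for small $B$, nor the AO rate outside the range of Corollary 4.

## A Proof of the Covering Lemma

Let $V$ be the direction space of $\mathcal U$, with norm $\|\cdot\|=\|\cdot\|_\mu$. Since $d-\lfloor d/X\rfloor$ is nondecreasing, assume $\dim V=d$. Put $k=\lfloor d/X\rfloor$. The set $F$ is bounded, so the case $k=0$ is immediate.

By Cauchy–Schwarz, the first two derivatives of $\alpha$ along $V$ are bounded uniformly in $\mu$. On $F$, every $\nu_{xb}$ is at least $e^{-2\eta}/B$. Let $\sigma(u)=O(1)$ be the $k$th largest singular value of $\mathrm d\alpha(u):V\to\mathbb R^B$.

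**Step 1: points with a small singular value.** We claim that, for $\epsilon\le\delta=O(1)$, the set $\{u\in F:\sigma(u)\le\delta\}$ splits into $O(\delta^{-(X-1)k})$ pieces of diameter $O(\delta)$.

Take $u$ in this set, and let $W$ be spanned by the first $k-1$ right singular vectors of $\mathrm d\alpha(u)$. Each gradient $\nabla\alpha_b(u)\in V$ is within $\delta$ of $W$. The gradients sum to zero because $\sum_b\alpha_b=1$. Apply Carathéodory's theorem to their projections onto $W$. It gives a set $I$ of at most $k$ actions and convex weights $\lambda_b$ such that

$$\Big\|\sum_{b\in I}\lambda_b\nabla\alpha_b(u)\Big\|\le\delta. \tag{1}$$

Fix a row $x_0$ with $\mu_{x_0}\ge1/X$. Label $u$ by $I$ and by the integers $\lfloor\nu_{xb}(u)/\delta\rfloor$ for $b\in I$ and $x\ne x_0$. There are $O(\delta^{-(X-1)k})$ labels.

Let $u,u'$ share a label, with responses $\nu,\nu'$, and put $y=u'-u$. Their marginals differ by at most $2\epsilon^2$. Hence $|\nu'_{xb}-\nu_{xb}|=O(\delta)$ for $b\in I$ and every $x$, including $x_0$.

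The softmax formula gives

$$y_{xb}-\sum_c\nu_{xc}y_{xc}=\log\frac{\nu'_{xb}}{\nu_{xb}}+\mathrm{KL}(\nu_x\|\nu'_x).$$

Multiplying by $\mu_x\nu_{xb}$ and summing over $x$ yields

$$\langle\nabla\alpha_b(u),y\rangle=\sum_x\mu_x\nu_{xb}\log\frac{\nu'_{xb}}{\nu_{xb}}+\sum_x\mu_x\nu_{xb}\,\mathrm{KL}(\nu_x\|\nu'_x). \tag{2}$$

For $b\in I$, Taylor's formula shows that the first sum is $\alpha_b(u')-\alpha_b(u)+O(\delta^2)=O(\delta^2)$. On $F$, centered logits are Lipschitz functions of the probabilities, so Pinsker's inequality bounds the second sum below by $c\|y\|^2$. Averaging (2) with the weights in (1) gives

$$c\|y\|^2\le\delta\|y\|+O(\delta^2).$$

Thus $\|y\|=O(\delta)$, proving the claim.

**Step 2: refinement to scale $\epsilon$.** Let $\delta=2^j\epsilon$ with $j\ge1$, and consider $\{u\in F:\delta/2<\sigma(u)\le\delta\}$. By Step 1, it splits into $O(\delta^{-(X-1)k})$ pieces of diameter at most $c'\delta$, for any fixed $c'>0$.

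Choose $u_0$ in one piece, and let $\Pi$ project onto the first $k$ right singular vectors of $\mathrm d\alpha(u_0)$. For $u,u'$ in that piece and $y=u'-u$, a small enough $c'$ gives

$$\tfrac\delta2\|\Pi y\|\le\|\mathrm d\alpha(u_0)y\|_2\le2\epsilon^2+\tfrac\delta4\|y\|.$$

Hence $\|y\|\le2\|y-\Pi y\|+8\epsilon$. An $\epsilon$-grid in the $(d-k)$-dimensional kernel of $\Pi$ therefore splits the piece into $O((\delta/\epsilon)^{d-k})$ sets of diameter $O(\epsilon)$.

Since $(X-1)k\le d-k$, each of the $O(\log(1/\epsilon))$ values of $\delta$ contributes $O(\epsilon^{-(d-k)})$ sets. Step 1 with $\delta=\epsilon$ covers the remaining points. □

## B Proof of the Upper Bounds

### B.1 From covers to regret

A candidate in LPM is a tuple of normalized action-value functions $Q_h(z,p,a)=\langle\phi(s,a,\mathcal P_{\theta_h}(z,p)),w_h\rangle$ with bounded coefficients. Its confidence set keeps the tuples whose empirical squared Bellman loss at each step is within $O(\log T)$ of the best fit to the same continuation. By Bellman closure, the residual of a candidate has the form

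$$f_h(z,p,a)=\langle\phi(s,a,\mathcal P_{\theta_h}(z,p)),w_h\rangle-\langle\phi(s,a,\mathcal P_{\theta_h^*}(z,p)),w_h'\rangle, \tag{3}$$

with $w_h'$ bounded and $|f_h|\le1$. Write $\chi_h^t=(z_h^t,p_h^t,a_h^t)$. We use three results from LPM.

- **(Lemma 8.)** With probability at least $1-1/T$, the true optimal tuple always belongs to the confidence set, and every member in episode $t$ satisfies $\sum_{i<t}f_h(\chi_h^i)^2=O(\log T)$ for all $h$. Its proof is a martingale bound that allows any adaptive choice of policies.
- **(Lemma 9.)** There is a finite grid of commitments, depending only on $A,X,B$, such that two parameters with equal marginals on the grid have equal marginals at every commitment.
- **(Lemma 10.)** At most $Sd_L$ augmented states are reachable at each step.

There are thus $O(1)$ probes under MO and $\widetilde O(\epsilon^{-4})$ under AO. Under AO, Hoeffding's inequality shows that the true parameters satisfy all probe constraints with probability at least $1-1/T$.

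Whenever the true tuple is feasible, optimism and Bellman telescoping bound the episode's normalized regret by an expected sum over steps. A greedy step contributes the residual $f_{t,h}$ of the selected tuple, and a probe contributes at most one. If no tuple is feasible, the learner plays any fixed policy. Consequently,

$$\mathbb E\,\mathrm{Reg}(T)\le H\,\mathbb E\Big[\#\text{probes}+\sum_{\text{greedy }(t,h)}|f_{t,h}(\chi_h^t)|\Big]+O(1). \tag{4}$$

**Lemma 9.** *Suppose the greedy visits to $(h,z)$ split into $N$ groups, each of one of two kinds:*

1. *any two selected parameters satisfy $\sup_p\|U_p(\theta-\theta')\|_\mu=O(\epsilon)$;*
2. *the realized leader actions coincide and the commitments are within $O(\epsilon)$ of one another.*

*On the confidence event, these visits contribute $\widetilde O(\sqrt{NT}+T\epsilon)$ to the sum in (4).*

*Proof.* Number the visits of a group $1,\dots,n$. There are bounded vectors $v_i,\omega_j$ of dimension at most $2d_L$ with $f_j(\chi_i)=\langle v_i,\omega_j\rangle+O(\epsilon)$. For the first kind, replace the selected parameter in (3) by a fixed member of the group. For the second, take $v_i=1$ and $\omega_j=f_j(\chi_1)$.

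Put $G_j=I+\sum_{i<j}v_iv_i^\top$. The confidence event gives $\|\omega_j\|_{G_j}^2=O(\log T+n\epsilon^2)$. The elliptical potential inequality (Abbasi-Yadkori et al., 2011) gives $\sum_j\|v_j\|_{G_j^{-1}}^2=O(\log T)$. Cauchy–Schwarz now yields $\sum_j|f_j(\chi_j)|=\widetilde O(\sqrt n+n\epsilon)$. Sum over the groups. □

### B.2 A varying marginal confines the parameter to hyperplanes

Let $F_z$ be the set of admissible $\theta$ with $\alpha(U_p\theta)=\alpha(U_p\theta_h^*)$ for every $p$.

**Lemma 10.** *If $p\mapsto\alpha(U_p\theta_h^*)$ is not constant, then $F_z$ lies in at most $B^{4X}$ affine hyperplanes. In a separable game, each has the form $\{\theta_1=\text{const}\}$.*

*Proof.* Choose $p^0,p^1$ at which the true share of some action $b$ differs. For an assignment $i=(i_x)$ of one action to each row, define the linear functional

$$\lambda_i(\theta)=\sum_x\big((U_{p^1}-U_{p^0})\theta\big)_{x,i_x}.$$

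At the commitment $(1-t)p^0+tp^1$, put the rows over a common denominator and collect equal exponents. The share of $b$ becomes

$$\frac{\sum_\lambda n_\lambda e^{t\lambda}}{\sum_\lambda d_\lambda e^{t\lambda}},\qquad d_\lambda>0,$$

where $\lambda$ ranges over the distinct values $\lambda_i(\theta)$. Mark the quantities for $\theta_h^*$ with stars. For $\theta\in F_z$,

$$\sum_{\lambda,\lambda^*}\big(n_\lambda d^*_{\lambda^*}-d_\lambda n^*_{\lambda^*}\big)e^{t(\lambda+\lambda^*)}=0\qquad(0\le t\le1).$$

If all sums $\lambda+\lambda^*$ were distinct, every coefficient would vanish. Then $n^*_{\lambda^*}/d^*_{\lambda^*}$ would not depend on $\lambda^*$, and the true share would be constant. So two sums coincide, which means that

$$\lambda_i(\theta)-\lambda_{i'}(\theta)=\lambda_j(\theta_h^*)-\lambda_{j'}(\theta_h^*)\ne0$$

for some $i,i',j,j'$. Each solvable equation of this form defines a hyperplane. In a separable game, every $\lambda_i$ is a multiple of $\theta_1$. □

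### B.3 Proof of Theorem 2

Take $\epsilon=T^{-1/(k+2)}$ and fix $(h,z)$.

**MO with a varying marginal.** Every parameter selected at a greedy visit lies in $F_z$. In an identifiable game, $U_{p_z}$ maps each hyperplane of Lemma 10 to an affine space of dimension at most $d_F-1$. Since

$$(d_F-1)-\lfloor(d_F-1)/X\rfloor=D,$$

Lemma 1 and Definition 2 give $\widetilde O(\epsilon^{-D})$ groups of the first kind. In a separable game, $U_p(\theta-\theta')$ does not depend on $p$ when $\theta_1=\theta_1'$. The same argument then applies with any commitment in place of $p_z$.

**MO with a constant marginal.** For $\theta\in F_z$, analyticity makes $\alpha$ constant on the affine hull of $\{U_p\theta\}_p$. By Theorem 7, this hull has dimension at most $\kappa$. The commitments that produce a given response therefore form a slice of the simplex cut out by at most $\kappa$ equations.

The candidate's objective is linear on that slice, so it has a maximizing vertex with at most $\kappa+1$ nonzero coordinates. Minimum-support greedy commitments thus lie on faces of dimension at most $\kappa$. This gives $O(\epsilon^{-\kappa})$ groups of the second kind.

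**AO.** Apply Lemma 1 to the range of $U_{p_z}$, with $\alpha^*$ equal to the empirical frequencies. This gives $\widetilde O(\epsilon^{-(d_F-\lfloor d_F/X\rfloor)})$ groups of the first kind. The probes cost $\widetilde O(\epsilon^{-4})=\widetilde O(T\epsilon)$ because $k\ge3$.

In every case $N=\widetilde O(\epsilon^{-k})$. Lemma 9 and (4) give regret $\widetilde O(\sqrt{T\epsilon^{-k}}+T\epsilon)=\widetilde O(T^{(k+1)/(k+2)})$. □

## C Proof of the Lower Bounds

### C.1 A testing reduction

The next lemma abstracts the argument in Appendix C of LPM.

**Lemma 11.** *Fix a population $\mu$, a follower feature map independent of $s$, and admissible $\theta^0,\dots,\theta^N$ whose marginals agree at every commitment. Let $\psi$ be an $L$-Lipschitz function of $\mathcal P$ with values in $[0,\epsilon]$, where $\epsilon\le1$. Suppose that:*

- *$\psi(\mathcal P_{\theta^0}(p))=0$ for all $p$;*
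- *for $j\ge1$, the functions $p\mapsto\psi(\mathcal P_{\theta^j}(p))$ attain $\epsilon$ and are positive on pairwise disjoint sets $R_j$;*
- *$N\ge\max\{4,16T\epsilon^2\}$.*

*Then every MO learner has expected regret at least $cT\epsilon$ in some game of $\mathfrak C$ with these follower features and constant population $\mu$. The constant $c>0$ depends only on $L,L_\phi,R_U$.*

*Proof.* Choose $c_0\in(1/R_U,1)$ and positive constants

$$c_2\le\sqrt{1-c_0^2},\qquad c_1\le\min\{c_2,L_\phi/L\},\qquad c_3\le\min\{1,R_U-1/c_0\}.$$

Give the initial leader state $s_0$ the feature $(c_0,c_1\psi(\mathcal P))$, and every other state the feature $(c_0,c_2)$, padded with zeros. At step one, move to a state $s_1\ne s_0$ with probability $1/2+\phi_2/4$, and otherwise to $s_0$. All later transitions go to $s_0$. The only reward is $c_3\phi_2$ at step two.

These maps are linear in $\phi$ because its first coordinate is constant. For continuation values $v_0,v_1\in[0,H]$, the first transition has coefficient $((v_0+v_1)/(2c_0),(v_1-v_0)/4)$. Its norm is at most $H/c_0$, as is that of later transition coefficients. Every backup therefore has norm at most $c_3+H/c_0\le R_UH$.

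Game $j$ uses $\theta^j$ at step one and $\theta^0$ afterwards. For $j\ge1$, a first commitment outside $R_j$ loses $c_1c_2c_3\epsilon/4$. Let $T_j$ count first commitments in $R_j$, and let $\mathbb Q_j$ be the law of the transcript. Only the first transition has a conditional law that depends on $j$, so $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_j)\le\epsilon^2\mathbb E_0T_j$. Pinsker's inequality, Cauchy–Schwarz, and $\sum_jT_j\le T$ give

$$\frac1N\sum_{j=1}^N\frac{\mathbb E_jT_j}{T}\le\frac1N+\epsilon\sqrt{\frac TN}\le\frac12 .$$

Some game therefore has expected regret at least $c_1c_2c_3T\epsilon/8$. □

### C.2 Proof of Theorem 3

Put $J=\lceil r/(X-1)\rceil$. Since $r\le D\le(X-1)\lceil d_F/X\rceil$, we have $r+J\le d_F$. First suppose $B=nX$ with $n\ge d_F$. Let the population be uniform on $\mathbb Z_X$, and index follower actions by $(g,i)\in[n]\times\mathbb Z_X$.

**Features.** Use the $r+J$ parameters $\theta=(\theta_1,t_1,\dots,t_r,\beta_2,\dots,\beta_J)$, and give any remaining coordinates zero features. Place $t_1,\dots,t_r$ in distinct entries of vectors $t^1,\dots,t^J\in\mathbb R^{\mathbb Z_X}$. Leave entry $0$ of each vector, and all unused entries, equal to zero. Set $\beta_1=0$. Every block $g>J$ copies block one, so that $t^g=t^1$ and $\beta_g=0$.

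Define incentives by

$$q_{J+l}(p)=p_l\quad(1\le l\le r),\qquad q_1(p)=-\sum_{l\le r}p_l,\qquad q_g=0\ \text{ otherwise}.$$

The follower's expected reward under $p$ is

$$\tfrac14\big[\beta_g+t^g_{i+x}+\theta_1(2+q_g(p))\big]. \tag{5}$$

At pure commitments, this defines features of norm at most $\sqrt{11}/4<1$.

The game is separable. The incentive table has zero row sums, is constant within blocks, and is supported on blocks with identical $\beta_g$ and $t^g$. It is therefore orthogonal to the rest of (5). Also $\sum_gq_g(p)^2\le2$, with equality at the first pure action. Definition 2 thus holds with $\Lambda=1$.

**Alternatives.** Put $\gamma=\eta/4$ and $\tau=\min\{1/2,B_\Theta/\sqrt{d_F}\}$. For $\|t\|_\infty\le\tau/(4r)$, set

$$\theta_1=\tau,\qquad Z_g=\sum_ie^{\gamma t^g_i},\qquad \beta_g=\gamma^{-1}\log(Z_1/Z_g).$$

Then $|\beta_g|\le2\|t\|_\infty$, so the rewards lie in $[0,\tau]$ and $\theta$ is admissible. The response is

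$$\nu\big((g,i)\mid x\big)=\rho_g(p)\,\frac{e^{\gamma t^g_{i+x}}}{Z_g},\qquad \rho(p)=\operatorname{softmax}(\gamma\tau q(p)).$$

Averaging over $x$ gives the marginal $\rho_g(p)/X$, which does not depend on $t$.

**The leader's signal.** Within-block log ratios of $\mathcal P$ recover $t$. Centered logarithms of the block masses recover $q(p)$, and hence $p_1,\dots,p_r$. All probabilities in this family are bounded below. Thus

$$\psi=\Big[\epsilon-\max_{l\le r}|\tau p_l-t_l|\Big]_+$$

is a Lipschitz function of $\mathcal P$ on the family, with a constant independent of $\epsilon$. Extend it to all joint distributions with the same constant, and clip it to $[0,\epsilon]$.

For $\epsilon\le\tau/(4r)$, take the null to have every $t_l=-\tau/(4r)$. Take the alternatives from a grid of spacing $2\epsilon$ in $[0,\tau/(4r)]^r$. Each attains $\psi=\epsilon$ at $p_l=t_l/\tau$, with the remaining mass on action $A$. Their positivity sets are disjoint, and $N\ge(\tau/(8r\epsilon))^r$. Lemma 11 applies with $\epsilon=cT^{-1/(r+2)}$ for a small constant $c$.

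**Other values of $B$.** Write $B=nX+e$ with $0<e<X$. The last $m=n-r-J$ blocks are identical and carry no incentive. Add $e$ copies of their action $i=0$. For these $m+e$ actions, subtract $\theta_1\omega$ inside the bracket of (5), where

$$\omega=\log(1+e/m)/(\gamma\tau).$$

Choose $B_0\ge X(d_F+1)$ so that $\omega\le1$ whenever $B>B_0$. The feature and reward bounds, separability, and orthogonality all persist. In every state, the $m+e$ actions share equally the mass that the original $m$ had. The marginal is therefore still independent of $t$, and $t,p_1,\dots,p_r$ are recovered as before. □

### C.3 Proof of Proposition 6

The subclass rate follows from Corollary 4. For the lower bound we use Theorem 1.1 of Pohoata (2026). It states that, for every $\zeta>0$ and all large $n$, there are points $\xi_1,\dots,\xi_n\in[0,1]^2$ and lines $\ell_j\ni\xi_j$ with $\operatorname{dist}(\xi_k,\ell_j)\ge n^{-2/3-\zeta}$ for $k\ne j$.

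Take $n=\lceil T^{3/7}\rceil$ and $\epsilon=n^{-2/3-\zeta}/8$. After possibly swapping the axes, keep $N\ge n/2$ pairs whose slopes lie in $[-1,1]$. Shrink the square by one half. The separation is now at least $4\epsilon$, and all intercepts lie in $[-1,1]$.

Use two equally weighted states $x\in\{0,1\}$ and actions $(g,i)\in[B/2]\times\{0,1\}$. Put $q_1=p_1$, $q_2=p_2$, and $q_g=0$ otherwise. Take the expected rewards

$$\tfrac14\big[\theta_1(2+q_g(p))+\mathbf 1\{i=x\}(\theta_2+\theta_3p_1)\big].$$

With $\gamma,\tau$ as above, let $\theta^j=\tau(1,\text{intercept of }\ell_j,\text{slope of }\ell_j)$ and $\theta^0=\tau(1,-1,0)$. All are admissible, and all have marginal $\frac12\operatorname{softmax}_g(\gamma\tau q(p))$.

Log ratios of $\mathcal P$ recover $p_1$, $p_2$, and $w=(\theta_2+\theta_3p_1)/\tau$. So, as before, we may use

$$\psi=\Big[\epsilon-\min_k\big\|(p_1,p_2,w)-(\xi_{k1},\xi_{k2},\xi_{k2})\big\|_\infty\Big]_+ .$$

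This vanishes under $\theta^0$. Under $\theta^j$, the $k$th distance can be below $\epsilon$ only if $\xi_k$ is within $2\epsilon$ of $\ell_j$, which forces $k=j$. The positivity sets thus lie in disjoint neighborhoods of the points $\xi_j$, and $\psi=\epsilon$ when $(p_1,p_2)=\xi_j$. Since $16T\epsilon^2\le n/4$, Lemma 11 gives regret $\Omega(T^{5/7-3\zeta/7})$. □

## D Proof of the Capacity Theorem

**The upper bound.** Suppose $\alpha$ is constant on $u^0+V$, with $m\le X$ occupied rows. Call $v\in V$ *generic* if $v_{xb}=v_{xc}$ only when $y_{xb}=y_{xc}$ for all $y\in V$. Choose a generic $v$ and a maximizing action $b_x$ in each of its rows. Some action $b$ equals $b_x$ in at least $\lceil m/B\rceil$ rows. The equations

$$y_{xb}=y_{x,b_x}\qquad\text{for all }x \tag{6}$$

therefore impose at most $m-\lceil m/B\rceil\le\kappa$ conditions on $y\in V$. It suffices to show that they force $y=0$.

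Let $y$ satisfy (6). At the table $u^0+Rv$, draw $c\sim\nu_x$ and put $Y_x=y_{xc}-y_{xb}$. By genericity, $Y_x=0$ whenever $c$ maximizes row $x$ of $v$. For large $R$, we thus have $\Pr(Y_x\ne0)\le1/4$ in every row, and so $(\mathbb EY_x)^2\le\frac14\mathbb EY_x^2$. Differentiating $\alpha_b$ twice in direction $y$ gives

$$0=\sum_x\mu_x\nu_{xb}\big[2(\mathbb EY_x)^2-\mathbb EY_x^2\big]\le-\frac12\sum_x\mu_x\nu_{xb}\,\mathbb EY_x^2 .$$

All probabilities are positive, so every row of $y$ is constant. Since $y$ is centered, $y=0$.

**Equality.** Let $B=2^k$, and identify actions with binary strings of length $k$. For $1\le m\le B$, choose a full binary tree with $m$ leaves and depth at most $k$. Give each of its $m-1$ internal nodes a free variable. A leaf $x=x_1\cdots x_\ell$ becomes a row with weight $2^{-\ell}$ and logits

$$u_{xb}=\sum_{j\le\ell}t_{x_1\cdots x_{j-1}}\mathbf 1\{b_j=x_j\}.$$

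The variables remain independent after centering, and

$$\mu_x\nu_{xb}=\frac1B\prod_{j\le\ell}\frac{\exp\big(t_{x_1\cdots x_{j-1}}\mathbf 1\{b_j=x_j\}\big)}{1+\exp\big(t_{x_1\cdots x_{j-1}}\big)}.$$

For fixed $b$, the factors for the two children of any node sum to one. Summing over leaves gives $\alpha_b=1/B$.

Now divide the $X$ rows into $\lceil X/B\rceil$ equally weighted groups of size at most $B$, and use one tree in each. The total dimension is $\kappa$. When $B\mid X$, use groups of $B$ equally weighted rows carrying the cyclic shifts of a free centered vector, as in LPM. Each group contributes $B-1$ dimensions, for a total of $\kappa$ again.

**Strict inequality for primes.** Let $B$ be prime and $2\le X<B$. Suppose $\alpha$ is constant on a linear space $V$ of dimension $\kappa=X-1$. By the upper bound, all $X$ rows are occupied. Differentiating once and twice at zero gives

$$\sum_x\mu_xy_{xb}=0,\qquad \sum_x\mu_xy_{xb}^2=\|y\|_\mu^2/B .$$

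For each $b$, the map $y\mapsto\sqrt B\,(y_{xb})_x$ is therefore an isometry from $V$ onto the mean-zero subspace of $L^2(\mu)$. It follows that the norm of the functional $y\mapsto y_{xb}$ does not depend on $b$.

Fix a row $x$, and group actions whose functionals in that row coincide. Because the norms are equal, each group is exactly the maximizing set in row $x$ for some generic $v$. An action $b$ in that group cannot also maximize another row of $v$, since (6) would then give $\dim V\le X-2$. Letting $R\to\infty$ in $\alpha_b(Rv)=1/B$ shows that the group has size $B\mu_x$.

All groups in the row have this size, so $B\mu_x$ divides $B$. Since $B$ is prime and $\mu_x<1$, every $\mu_x$ equals $1/B$. This forces $X=B$, a contradiction. □
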